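# NEGATIVE WEIGHT, ACCURACY AND PREWHITENING IN CONDITIONAL QUANTILE ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Prewhitening by an oversmoothed pilot removes the leading bias of a local linear quantile estimator without changing its asymptotic variance. We study its cost in negative weight, defined for any estimator as the largest fall in the estimate per unit rise in the responses. We assume i.i.d. data with $d$ covariates, regular positive densities, and a quantile function with bounded derivatives of orders $2$ and $r\ge3$. We determine the asymptotic minimax error at a point among all estimators, linear or not, with negative weight at most $\eta$. Error is measured by the half-length of a confidence interval with prescribed tail probabilities. For $\eta\le1$ its order is $\min\{n^{-2/(d+4)},\eta^{-d(r-2)/(4r+2d)}n^{-r/(2r+d)}\}$. When $\eta\to0$ we find the exact constant explicitly and attain it with a prewhitening estimator built from cell quantiles. For fixed $\eta>0$ the exact constant is the value of a variational problem.

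*Key words and phrases:* Landau–Kolmogorov inequality, minimax constant, negative weights, nonparametric quantile regression, oversmoothed pilot, prewhitening.

## 1. Introduction

The local linear quantile estimator of Yu and Jones (1998) converges at the rate $n^{-2/(d+4)}$. If the quantile function has $r$ derivatives, local polynomials reach the optimal rate $n^{-r/(2r+d)}$ (Stone (1980), Chaudhuri (1991)). Another way to reduce bias is to smooth a second time, as in Tukey (1977), Jones, Linton and Nielsen (1995) and Park, Lee and Ha (2009). With a common bandwidth this inflates the variance.

Su and Ullah (2008) avoid the inflation by taking the pilot bandwidth $h_0$ much larger than the final bandwidth $h$. Their prewhitening estimator has the asymptotic variance of the local linear estimator and no asymptotic bias. Hengartner and Matzner-Løber (2009) and Hengartner et al. (2009) obtain similar results for densities and means. Judged by rates, however, oversmoothing looks wasteful. With three derivatives the bias is of order $h^2h_0$, which grows with $h_0$, while taking $h_0\asymp h$ costs only a constant factor in variance. For bias-corrected inference, too, Calonico, Cattaneo and Farrell (2018) favor comparable bandwidths. Is there a problem to which an oversmoothed pilot is the best solution?

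The equivalent kernel of the two stages suggests one. It is $K_h+K_{h_0}-K_h*K_{h_0}$, and for smooth $K$ its negative part has mass $O((h/h_0)^2)$. A fixed higher-order kernel, in contrast, has negative mass of order one. Negative weight has a direct meaning: it measures how far an estimated growth quantile or value at risk can fall when every response is revised upward. We therefore ask how much accuracy a given amount of negative weight can buy, and whether prewhitening buys the most.

In this paper we answer both questions for i.i.d. data, at a single point, over a class of quantile functions with bounded second and $r$th derivatives. When the permitted negative weight $\eta$ tends to zero, a prewhitening estimator is asymptotically minimax among all estimators, constant included. Once $\eta$ exceeds a multiple of $n^{-2/(d+4)}$, its bandwidths satisfy $(h/h_0)^2\asymp\eta$. We also find how much negative weight is needed for the limit law of Su and Ullah to hold uniformly over the class.

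Our results go beyond three lines of earlier work. First, positive linear smoothers saturate at second order (Korovkin (1960)), and the best nonnegative kernel is that of Epanechnikov (1969). These facts concern the endpoint $\eta=0$. Our subject is the range $\eta>0$.

Second, Donoho (1994) and Armstrong and Kolesár (2018) derive optimal confidence intervals from a modulus of continuity. We borrow their use of two-point bounds and duality. Their constraints are on the regression function, whereas ours is also on the estimator, and it changes the rate.

Third, Ben-Michael, Feller and Rothstein (2021) control negative weights in causal inference, and Arbour et al. (2026) penalize them and give error bounds for linear smoothers. We know of no minimax rate under a prescribed positive amount of negative weight, even for linear smoothers.

Section 2 defines the estimator and states the theorems. Section 3 compares pilot kernels numerically, and Section 4 contains the proofs.

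## 2. Estimation with Limited Negative Weight

### 2.1. Negative weight and the prewhitening estimator

We observe $(Y_t,X_t)\in\mathbb R\times\mathbb R^d$, $t=1,\dots,n$. Let $q(x)$ be the $\tau$th conditional quantile, $0<\tau<1$, and take the point of interest to be $0$. An estimator is a real measurable function $T(y)$ of the response vector $y\in\mathbb R^n$ and of the design. Its *negative weight* is
$$N(T)=\sup\frac{\{T(y)-T(y+v)\}_+}{\max_tv_t},\tag{2.1}$$
where the supremum is over all designs, all $y$, and all nonzero $v$ with nonnegative entries.

**Remark 1.** For a linear estimator and a given design, (2.1) is the total size of the negative coefficients. If $T$ is location equivariant, shifting $v$ by a constant shows that $1+2N(T)$ is the Lipschitz constant of $T$ in the maximum norm. The case $N(T)=0$ is a lemma of Crandall and Tartar (1980). Thus $N(T)$ also measures how much $T$ can amplify recording errors.

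For a function $g$ with Lipschitz derivatives of order $k-1$, let $|g|_k=\sup_{\|\omega\|=1}\|\partial_\omega^kg\|_\infty$. Write $g(X)$ for the vector with entries $g(X_t)$, and $\ell(g)=\operatorname{tr}\ddot g(0)/d$, where $\ddot g$ is the Hessian. Fix an integer $r\ge3$. With Favard's constants $F_k$, put
$$F_k=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}},\qquad A=\frac{(r-2)F_{r-2}}{rF_r},\qquad B=\frac{2F_{r-2}}r.$$
Let $K$ be the Epanechnikov density, proportional to $(1-\|u\|^2)_+$, and set
$$\mu=\int\|u\|^2K=\frac d{d+4},\qquad\kappa=\int(1-\|u\|^2)_+^2\,du.$$
Equality in the Cauchy–Schwarz inequality gives $\kappa\int K^2=(1-\mu)^2$.

A check-function fit may extrapolate from observations lying on one side of $0$, so its negative weight is not small. We use instead a version of the resistant line of Brown and Mood (1951) and Tukey (1977).

Take a mesh $s>0$, finitely many nodes $c_j\in s\mathbb Z^d$, and cells $I_j=c_j+[-s/2,s/2)^d$. Given a bandwidth $b$, let $Q_j(y)$ be the $\lceil\tau n_j\rceil$th smallest of the $n_j$ values $y_t$ with $X_t/b\in I_j$. Let $\Pi$ be a linear map from values at the nodes to polynomials of a given degree, which reproduces those polynomials. The *cell fit* $p_y$ is the polynomial $p$ solving
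$$\Pi Q\big(y-p(X/b)\big)=0.\tag{2.2}$$
We use two such maps. For both, Lemma 4.4 shows that (2.2) has a unique solution when $s$ is small and no cell is empty.

The map $\Pi_K$ is the affine least squares fit on the nodes in the open unit ball, with weights $w_j\propto K(c_j)$ summing to one.

The map $\Pi_\nu$ has degree $r-1$. Given $\epsilon>0$, Lemma 4.3 provides a compactly supported signed measure $\nu$ with total variation $\|\nu\|\le A+\epsilon$ and
$$\Big|\ell(g)-\int g\,d\nu\Big|\le(B+\epsilon)|g|_r\quad\text{whenever }|g|_r<\infty.\tag{2.3}$$
Take the nodes in a fixed cube whose interior contains the support of $\nu$. With $\Pi_0$ the ordinary least squares fit of degree $r-1$, put
$$(\Pi_\nu v)(u)=(\Pi_0v)(u)+\frac{\|u\|^2}2\sum_j\nu(I_j)\{v_j-(\Pi_0v)(c_j)\}.\tag{2.4}$$

For $h\le h_0$ and $0\le\gamma\le1$, the estimator has two steps.

1. *Compute the cell fit $\widehat p$ of $Y$ with map $\Pi_\nu$ and bandwidth $h_0$.*
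2. *Let $S(y)$ be the intercept of the cell fit with map $\Pi_K$ and bandwidth $h$, and set*
$$\widehat q=\gamma\widehat p(0)+S\big(Y-\gamma\widehat p(X/h_0)\big).\tag{2.5}$$

If some cell is empty, we use the sample $\tau$-quantile of all the responses, whose negative weight is zero.

**Remark 2.** With $\gamma=1$, applying (2.5) to $\log Y_t$ amounts to smoothing $Y_t\widetilde q(0)/\widetilde q(X_t)$ on the log scale, for a pilot $\widetilde q$. This is the correction of Su and Ullah (2008). Our estimator differs from theirs in the fits used at the two stages.

### 2.2. Asymptotic theory

We work with the following class of laws.

(A1) The pairs $(Y_t,X_t)$ are i.i.d., and $X_t$ has a fixed, continuous, strictly positive density $f_X$ on $\mathbb R^d$.

(A2) The conditional distribution function $G$ of $e_t=Y_t-q(X_t)$ satisfies $|G(y|x)-\tau-f(x)y|\le C_0y^2$ for all $x$ and $y$. Here $f$ is fixed, continuous, positive and bounded, and $C_0\ge\sup f^2/\{\tau(1-\tau)\}$ is fixed.

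(A3) $|q|_2\le M$ and $|q|_r\le L$, for fixed $M,L>0$.

Assumption A2 holds, with a suitable $C_0$, if the conditional error density is uniformly Lipschitz in $y$ and equals $f(x)$ at zero. Neither $f$ nor $f_X$ need be differentiable. The case $r=3$ of Assumption A3 corresponds to the Lipschitz second derivative assumed by Su and Ullah.

Fix $0<\alpha<1/2$, and put
$$z=\Phi^{-1}(1-\alpha),\qquad\sigma^2=\frac{\tau(1-\tau)}{f(0)^2f_X(0)}.$$
Let $\Delta_n(\eta)$ be the infimum of those $\delta$ for which some estimator with $N(T)\le\eta$ satisfies
$$P(T>q(0)+\delta)\le\alpha\quad\text{and}\quad P(T<q(0)-\delta)\le\alpha\tag{2.6}$$
under every law obeying Assumptions A1–A3. This is the criterion of Huber (1968).

For $b>0$, define positive numbers $a=a(b)$ and $h=h(b)$ by
$$a=\tfrac12LF_{r-2}b^{r-2}h^2,\qquad\kappa na^2h^d=z^2\sigma^2.\tag{2.7}$$
Let $\bar b$ solve $LF_{r-2}\bar b^{r-2}=M$, and let
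$$W_n(\eta)=\max_{0<b\le\bar b}\{a(b)-2\eta LF_rb^r\}.\tag{2.8}$$
Our main result is the following.

**Theorem 2.1.** *Under Assumptions* A1–A3, *if $0\le\eta_n\to0$, then $\Delta_n(\eta_n)/W_n(\eta_n)\to1$. Let $b$ be the maximizer in* (2.8). *The bound is attained asymptotically by* (2.5) *with $h_0=b$, a suitable $h\sim h(b)$,*
$$\gamma=\frac{4\eta_nb^2}{\mu A\,h(b)^2},$$
*and $\epsilon,s\to0$ slowly.*

**Remark 3.** If also $n^{2/(d+4)}\eta_n\to\infty$, the maximizer is eventually interior. Then $\gamma=1$, $(h/h_0)^2\sim4\eta_n/(\mu A)$, and
$$\Delta_n(\eta_n)\sim\frac{4r+2d}{r(d+4)}\left\{\frac{LF_{r-2}}2\Big(\frac{\mu A}{4\eta_n}\Big)^{\frac{r-2}2}\right\}^{\frac d{2r+d}}\Big(\frac{z^2\sigma^2}{\kappa n}\Big)^{\frac r{2r+d}}.\tag{2.9}$$
For $r=3$ the expression in braces is $(L/4)\sqrt{\mu/\eta_n}$. In this range $h_0\to0$, so the proof needs $f_X$ to be positive and continuous only near $0$.

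For fixed $\eta>0$ the two scales merge. Define
$$\Omega(\eta)=\sup\Big\{g(0)-\eta m:\ g\in C_c^\infty(\mathbb R^d),\ m\ge0,\ |g|_r\le1,\ \int\operatorname{dist}^2(g(u),[-m,0])\,du\le1\Big\}.$$

**Theorem 2.2.** *Under Assumptions* A1–A3, *for each fixed $\eta>0$ we have $0<\Omega(\eta)<\infty$ and*
$$\Delta_n(\eta)\sim\Omega(\eta)L^{\frac d{2r+d}}\Big(\frac{z^2\sigma^2}n\Big)^{\frac r{2r+d}}.\tag{2.10}$$
*Moreover, for large $n$ and uniformly in $0\le\eta\le1$,*
$$\Delta_n(\eta)\asymp\min\Big\{n^{-\frac2{d+4}},\ \eta^{-\frac{d(r-2)}{4r+2d}}n^{-\frac r{2r+d}}\Big\}.\tag{2.11}$$

**Remark 4.** Negative weight of order $n^{-2/(d+4)}$ thus buys no improvement in rate, and the optimal rate requires negative weight bounded away from zero. By Chebyshev's inequality, any estimator with $N(T)\le\eta$ has maximal mean squared error at least $\alpha\Delta_n(\eta)^2$.

The last theorem treats bias removal at unchanged variance, for bandwidths that do not undersmooth.

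**Theorem 2.3.** *Let $0<\eta_n\to0$, $h\to0$ and $\liminf nh^{d+4}>0$. There are estimators with $N(T_n)\le\eta_n$ and*
$$\sqrt{nh^d}\,(T_n-q(0))\xrightarrow{d}\mathcal N\Big(0,\sigma^2\int K^2\Big),\tag{2.12}$$
*uniformly over the laws obeying Assumptions* A1–A3, *if and only if $nh^{2r+d}=o(\eta_n^{r-2})$.*

**Remark 5.** For $r=3$ and $\eta_n\asymp(h/h_0)^2$, the condition reads $nh^{d+4}h_0^2\to0$. Su and Ullah assume the stronger $nh^dh_0^6\to0$ for their estimator. They allow mixing data, which we do not treat. Nor do we treat data-driven tuning: the bandwidths in Theorem 2.1 depend on $L$, $M$ and $\sigma$.

## 3. Numerical Comparison

Take $d=1$ and $r=3$. Then (2.9) becomes
$$\Delta_n(\eta_n)\sim\frac{14}{15}\Big(\frac L{4\sqrt{5\eta_n}}\Big)^{1/7}\Big(\frac{15z^2\sigma^2}{16n}\Big)^{3/7}.\tag{3.1}$$
In this range, a tenfold cut in negative weight lengthens the interval by a factor $10^{1/14}\approx1.18$.

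We compare (3.1) with the equivalent kernel of ordinary prewhitening,
$$K^\dagger=K_h+K^0_{h_0}-K_h*K^0_{h_0},\qquad K_h=K(\cdot/h)/h.$$
The pilot kernel $K^0$ is a symmetric density whose second derivative is a measure of total variation $A_0$. Put $B_0=\int|u|K^0$.

Taylor's formula gives $K_h*g-g=(h^2/10)J_h*g''$ for a probability density $J$. Hence $K^\dagger$ has negative mass at most $A_0h^2/(20h_0^2)$ and bias at most $B_0Lh^2h_0/10$. Also $\int(K^\dagger)^2\sim\int K^2/h$ as $h/h_0\to0$.

Set the first bound equal to $\eta_n$, and minimize the bias bound plus $z\sigma\{\int K^2/(nh)\}^{1/2}$. The result is the right side of (3.1) multiplied by $(3A_0^{1/2}B_0/2)^{1/7}$.

Table 1. Error bound for the equivalent kernel, relative to the minimax error.

| Pilot kernel | $A_0$ | $B_0$ | Ratio |
|---|---|---|---|
| Triangular | 4 | 1/3 | 1 |
| Gaussian | 0.968 | 0.798 | 1.024 |
| Epanechnikov | 6 | 3/8 | 1.047 |

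With a triangular pilot and an Epanechnikov second stage, the equivalent kernel of the Su–Ullah procedure meets the minimax bound exactly. This calculation concerns kernels. The cell fits are what make the bound on negative weight hold for every data set.

## 4. Proof of Theorems in Section 2

Constants $C$, and those implicit in $O(\cdot)$, may depend on the model and on $\nu$. In the deterministic bounds they do not depend on $n$, $s$, the bandwidths or the data. The norm of a polynomial is its largest absolute coefficient. We begin with two lemmas for the lower bounds.

**Lemma 4.1.** *Let $g_n$ satisfy Assumption* A3, *and write $g_n=k_n-v_n$ with $0\le v_n\le m_n$. Suppose that $\sup|k_n|\to0$, that the support of $k_n$ shrinks to $\{0\}$, and that $n\int k_n^2\to\zeta^2\sigma^2$ with $0\le\zeta<z$. Then, for any $\eta_n\ge0$ and all large $n$,*
$$\Delta_n(\eta_n)\ge g_n(0)-\eta_nm_n.$$

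**Proof.** Let $\rho_\tau(y)=y\{\tau-1(y\le0)\}$. Give the errors the asymmetric Laplace density $f(x)\exp[-f(x)\rho_\tau(y)/\{\tau(1-\tau)\}]$, which satisfies Assumption A2. Consider the quantile functions $g_n$, $-g_n$ and
$$\widetilde g_n=g_n+2v_n=-g_n+2k_n.$$
The last need not satisfy Assumption A3.

Suppose that $N(T)\le\eta_n$ and that (2.6) holds with $\delta<g_n(0)-\eta_nm_n$. Under $g_n$ we have $T\ge g_n(0)-\delta$ with probability at least $1-\alpha$. Adding $2v_n(X)$ to the responses produces a sample from $\widetilde g_n$, and lowers $T$ by at most $2\eta_nm_n$. So the event $\{T>\delta-g_n(0)\}$ has probability at least $1-\alpha$ under $\widetilde g_n$. By (2.6) it has probability at most $\alpha$ under $-g_n$. We have a test between these two laws whose errors sum to at most $2\alpha$.

Under $-g_n$, their log likelihood ratio is
$$\Lambda_n=\sum_t\frac{f(X_t)}{\tau(1-\tau)}\{\rho_\tau(e_t)-\rho_\tau(e_t-2k_n(X_t))\}.$$
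Given $X_t=x$, the variable $\rho_\tau(e_t)-\rho_\tau(e_t-y)$ has mean $-f(x)y^2/2+O(|y|^3)$ and second moment $\tau(1-\tau)y^2+O(|y|^3)$. The summands tend to zero uniformly, so Lindeberg's theorem gives $\Lambda_n\xrightarrow{d}\mathcal N(-2\zeta^2,4\zeta^2)$. The least possible sum of errors is therefore
$$E\min(1,\exp\Lambda_n)\to2\Phi(-\zeta)>2\alpha.$$
This is a contradiction for large $n$. ∎

**Lemma 4.2.** *If $\varphi$ is bounded and even on $\mathbb R$, and $\psi(x)=\varphi(\|x\|)$, then $|\psi|_k\le|\varphi|_k$.*

**Proof.** By mollifying $\varphi$ and passing to the limit, we may assume that $\varphi$, and hence $\psi$, is smooth. By rotation and restriction to a plane, it suffices to take $d=2$ and $x=(t,0)$ with $t>0$. Derivatives of odd order in $x_2$ vanish there. Put $a_j(t)=\partial_1^{k-2j}\partial_2^{2j}\psi(t,0)$, so that $a_0=\varphi^{(k)}$.

For $1\le j\le k/2$, apply $\partial_1^{k-2j+1}\partial_2^{2j-1}$ to the identity $x_1\partial_2\psi=x_2\partial_1\psi$. This gives
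$$ta_j'+(k-2j+1)a_j=(2j-1)a_{j-1}.$$
Multiplying by $t^{k-2j}$ and integrating from $0$, we obtain
$$\sup|a_j|\le\frac{2j-1}{k-2j+1}\sup|a_{j-1}|.$$
Since $\binom k{2j}\prod_{i=1}^j\frac{2i-1}{k-2i+1}=\binom{k/2}j$, every unit vector $\omega$ satisfies
$$|\partial_\omega^k\psi(t,0)|\le|\varphi|_k\sum_{0\le j\le k/2}\binom{k/2}j|\omega_1|^{k-2j}\omega_2^{2j}.$$
For $\omega_1\ne0$, the sum is the Taylor polynomial of $y^{k/2}$ about $\omega_1^2$, evaluated at $y=1$. The next derivative is nonnegative, so the sum is at most $1$. The case $\omega_1=0$ follows by continuity. ∎

We use two classical facts; see DeVore and Lorentz (1993, Chap. 5). The first is the inequality of Kolmogorov (1939): for bounded $g$ on $\mathbb R$,
$$\|g''\|_\infty\le F_{r-2}\big(\|g\|_\infty/F_r\big)^{1-2/r}|g|_r^{2/r}.\tag{4.1}$$
The second concerns its extremal function, the Euler spline, which we shift to
$$\varphi(t)=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}\{1-\cos((2j+1)t)\}}{(2j+1)^{r+1}}.\tag{4.2}$$
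This function is even and $2\pi$-periodic, and increases strictly from $0$ to $2F_r$ on $[0,\pi]$. It satisfies $|\varphi|_r=1$ and $|\varphi|_2=\varphi''(0)=F_{r-2}$.

Part (i) of the next lemma is a compactly supported form of the known duality between (4.1) and the problem of Stechkin (1967); see Arestov (1996).

**Lemma 4.3.** *Let $\epsilon>0$.*

(i) *There is a compactly supported signed measure $\nu$ with $\|\nu\|\le A+\epsilon$ that satisfies* (2.3).

(ii) *If $\Omega(\eta)<\infty$, there are a compactly supported $K^*\in L^2$ and a number $B^*$ such that $\int K^*_-\le\eta+\epsilon$, $B^*+\|K^*\|_2\le\Omega(\eta)+\epsilon$, and $|g(0)-\int K^*g|\le B^*|g|_r$ whenever $|g|_r<\infty$.*

**Proof.** For $g\in C_c^\infty$, regard $\nabla^rg(x,\omega)=\partial_\omega^rg(x)$ as an element of $\mathcal C$, the space of continuous functions on $\mathbb R^d\times S^{d-1}$ that vanish at infinity.

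Apply (4.1) along each axis, and then the inequality of arithmetic and geometric means. This gives $|\ell(g)|\le A\|g\|_\infty+B|g|_r$. By the Hahn–Banach and Riesz theorems, there are measures with $\|\nu\|\le A$ and $\|\xi\|\le B$ such that
$$\ell(g)=\int g\,d\nu+\int\nabla^rg\,d\xi,\qquad g\in C_c^\infty.\tag{4.3}$$

For (ii), give $\mathcal C\times L^2$ the maximum of the two norms. Let $v$ range over bounded nonnegative functions in $L^2$. By homogeneity, the definition of $\Omega=\Omega(\eta)$ yields
$$g(0)\le\Omega\|(\nabla^rg,g+v)\|+\eta\|v\|_\infty.$$
Hence
$$\Gamma(\phi,k)=\inf_{g,v}\big\{\Omega\|(\phi+\nabla^rg,k+g+v)\|+\eta\|v\|_\infty-g(0)\big\}$$
is sublinear, with $|\Gamma(\phi,k)|\le\Omega\|(\phi,k)\|$. By the Hahn–Banach theorem it dominates a linear functional $\int\phi\,d\xi+\int K^*k$, and $\|\xi\|+\|K^*\|_2\le\Omega$.

From $\Gamma(0,-v)\le\eta\|v\|_\infty$ we get $\int K^*_-\le\eta$. From $\Gamma(-\nabla^rg,-g)\le-g(0)$, applied to $\pm g$, we get (4.3) with $g(0)$ in place of $\ell(g)$ and $d\nu=K^*dx$.

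It remains to truncate, which is done in the same way in both cases. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Let $\chi_R=\chi(\cdot/R)$. For each monomial $p$ of degree less than $r$, (4.3) gives $\ell(p)-\int p\chi_R\,d\nu=O(1/R)$. So there are polynomials $p_R\to0$ such that
$$d\nu_R=\chi_R\,d\nu+p_R(x)1(\|x\|\le1)\,dx$$
represents $\ell$ exactly on polynomials of degree less than $r$.

Let $g$ be smooth, with $|g|_r\le1$ and with zero Taylor polynomial of degree $r-1$ at $0$. Its derivatives of order $k\le r$ are $O(\|x\|^{r-k})$. Thus $|\nabla^r(g\chi_R)|$ is at most $1$ for $\|x\|<R$ and at most $C$ elsewhere. By (4.3), uniformly in $g$ as $R\to\infty$,
$$\Big|\int g\,d\nu_R\Big|\le\|\xi\|+C|\xi|(\|x\|\ge R)+o(1)=\|\xi\|+o(1).$$
General $g$ are handled by mollifying and subtracting the Taylor polynomial. Passing from $\nu$ to $\nu_R$ increases the total variation in (i), and the negative mass and $L^2$ norm in (ii), by at most $o(1)$. Take $R$ large. ∎

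We now turn to the cell fits. For small $s$, convergence of the Gram matrices gives
$$\|\Pi_Kv\|\le C\sum_jw_j|v_j|,\qquad\|\Pi_Kv\|+\|\Pi_0v\|\le C\Big(s^d\sum_jv_j^2\Big)^{1/2}.\tag{4.4}$$
By symmetry, $(\Pi_Kv)(0)=\sum w_jv_j$ and $\sum w_jc_jc_j'=\{\mu/d+O(s)\}I$. Since $\nu$ represents $\ell$ on polynomials of degree less than $r$, (2.4) gives
$$\|\Pi_\nu v\|\le C\max_j|v_j|,\qquad\ell(\Pi_\nu v)=\sum_j\nu(I_j)v_j+O(s\|\Pi_0v\|).\tag{4.5}$$

**Lemma 4.4.** *Suppose the nodes lie in a fixed bounded set, $\|\Pi v\|\le C\max|v_j|$, $s$ is small, and no cell is empty. Then* (2.2) *has a unique solution, and $p_{y+p(X/b)}=p_y+p$ for polynomials $p$ of the fitted degree. For all $y$ and $v$ there are weighted means $\bar v_j$ of the $v_t$ in cell $j$, with nonnegative weights, such that*
$$\|p_{y+v}-p_y-\Pi\bar v\|\le Cs\|\Pi\bar v\|,\qquad\|p_y-\Pi Q(y)\|\le Cs\|\Pi Q(y)\|.\tag{4.6}$$

**Proof.** An increment $Q_j(y+v)-Q_j(y)$ lies between the least and greatest $v_t$ in the cell, so it is a weighted mean of them. Any weighted mean of a polynomial $D$ over $I_j$ is $D(c_j)+O(s\|D\|)$. Since $\Pi$ reproduces $D$, the map
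$$p\mapsto p+\Pi Q(y-p(X/b))$$
has Lipschitz constant at most $Cs<1$. Its unique fixed point is $p_y$, and uniqueness gives the equivariance. The map sends $0$ to $\Pi Q(y)$, which gives the second bound in (4.6).

For the first bound, let $D=p_{y+v}-p_y$. The residual vectors of the two fits differ by $v-D(X/b)$. Subtracting the two equations (2.2) therefore gives $0=\Pi\bar v-D+O(s\|D\|)$, and the bound follows. ∎

**Lemma 4.5.** *Let $\lambda=h/h_0\le1$ and let $s$ be small. Then*
$$N(\widehat q)\le\gamma\lambda^2\{\mu(A+\epsilon)/4+C(s+\lambda)\}.\tag{4.7}$$
*If Assumption* A3 *holds and no cell is empty, then, with $Q^0_j$ the quantiles of the pilot cells,*
$$\begin{aligned}|\widehat q-q(0)-S(e)|\le{}&\frac{\mu h^2}2\big\{\gamma(B+\epsilon)Lh_0^{r-2}+(1-\gamma)M\big\}\{1+C(s+\lambda)\}\\&+C\lambda^2\max_j|Q_j^0(e)|.\end{aligned}\tag{4.8}$$

**Proof.** For $v\ge0$, (4.4) and (4.6) give
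$$S(y+v)-S(y)\ge(1-Cs)\sum_jw_j\bar v_j\ge0.$$
So $S$ is nondecreasing. Write $g^\circ$ for $g$ minus its tangent plane at $0$. By equivariance, $\widehat q=S(Y-\gamma\widehat p^{\,\circ}(X/h_0))$.

Let $D$ be a polynomial of degree less than $r$. On the second-stage cell $I_j$,
$$D^\circ(\lambda u)=\tfrac12\lambda^2c_j'\ddot D(0)c_j+O\big((s+\lambda)\lambda^2\|D\|\big).$$
Hence (4.6) gives, for every $y$,
$$S(y+D^\circ(X/h_0))-S(y)=\tfrac12\mu\lambda^2\ell(D)+O\big((s+\lambda)\lambda^2\|D\|\big).\tag{4.9}$$
By (4.5) and (4.6), adding $v$ to the responses changes the pilot by a polynomial $D$ with
$$\|D\|\le C\max_j|\bar v_j|,\qquad\ell(D)=\sum_j\nu(I_j)\bar v_j+O\big(s\max_j|\bar v_j|\big).\tag{4.10}$$

Suppose $0\le v_t\le m$ for all $t$. Since $\nu$ has total mass $\ell(1)=0$, (4.10) gives $\ell(D)\le m(\|\nu\|/2+Cs)$. The direct effect of $v$ on $S$ is nonnegative, and (4.9) bounds the effect of $-\gamma D^\circ$. This proves (4.7).

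For (4.8), write $q(x)=p(x/h_0)+R(x)$, where $p(x/h_0)$ is the Taylor polynomial of degree $r-1$. Then $\widehat p=p+p_e+D$, where $p_e$ is the pilot fit to $e$ and $D$ is the change caused by adding $v=R(X)$. The function $u\mapsto R(h_0u)$ and its gradient are $O(Lh_0^r)$ on the pilot cells, and $\ell$ annihilates it. So (2.3) and (4.10) give
$$\|D\|\le CLh_0^r,\qquad|\ell(D)|\le(B+\epsilon+Cs)Lh_0^r.$$
Also $\|p_e\|\le C\max|Q^0_j(e)|$ by (4.6). Now
$$\widehat q-q(0)=S\big(e+(1-\gamma)q^\circ(X)+\gamma R(X)-\gamma(p_e+D)^\circ(X/h_0)\big).$$

We remove the three terms added to $e$ in turn. Since $|q^\circ(x)|\le M\|x\|^2/2$, monotonicity and (4.9) bound the effect of the first by $(1-\gamma)Mh^2\{\mu/2+C(s+\lambda)\}$. On the second-stage cells $|R|\le CLh^r\le C\lambda Lh^2h_0^{r-2}$, so monotonicity and equivariance bound the effect of the second by $\gamma$ times this amount. Applying (4.9) to the third completes the proof. ∎

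**Lemma 4.6.** *Suppose Assumptions* A1–A2 *hold, the bandwidth $b$ is bounded, and $nb^d\to\infty$. For fixed $s$, uniformly in $G$, no cell is empty with probability tending to one, and $Q_j(e)=O_P((nb^d)^{-1/2})$.*

*Suppose further that $b\to0$, that the nodes lie in a fixed bounded set, that $\|\Pi v\|\le C(s^d\sum v_j^2)^{1/2}$, and that $(\Pi v)(0)=\sum\beta_jv_j$ with $s^{-d}\sum\beta_j^2\to V^2>0$ as $s\to0$. Then*
$$\lim_{s\to0}\limsup_{n\to\infty}\sup_{G,y}\Big|P\big(\sqrt{nb^d}\,p_e(0)\le y\big)-\Phi\Big(\frac y{\sigma V}\Big)\Big|=0.\tag{4.11}$$

**Proof.** Take any sequence of error laws, and put $k=nb^d$. Each cell count is binomial with mean of order $k$, so the cells are occupied with probability tending to one. On that event, $\sqrt kQ_j(e)\le y_j$ if and only if
$$Z_j=k^{-1/2}\sum_t1(X_t/b\in I_j)\{1(e_t\le y_j/\sqrt k)-\tau\}\ge0.$$
By Assumption A2,
$$EZ_j=y_j\int_{I_j}(ff_X)(bu)\,du+o(1),\qquad\operatorname{Var}Z_j=\tau(1-\tau)\int_{I_j}f_X(bu)\,du+o(1),$$
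and the covariances tend to zero. Chebyshev's inequality gives tightness. If $b\to0$, Lindeberg's theorem gives $\sqrt kQ(e)\xrightarrow{d}\mathcal N(0,\sigma^2s^{-d}I)$.

Each coefficient of $\Pi v$ is a linear form of Euclidean norm $O(s^{d/2})$. So the Gaussian limit of $\sqrt k\,\Pi Q(e)$ has second moments bounded uniformly in $s$. The second bound in (4.6) now gives (4.11). ∎

In particular, (4.11) holds for $S(e)$, with $b=h$ and $V^2=\int K^2$.

**Proof of Theorem 2.1.** Let $b$ be the maximizer, $a=a(b)$ and $\lambda=h(b)/b$. By (2.7), $a(b)$ is proportional to $b^{(r-2)\mu}$. The first-order condition is therefore $\eta_n\le\mu A\lambda^2/4$, with equality if $b<\bar b$. Thus $0\le\gamma\le1$, and $\gamma<1$ only if $b=\bar b$. Substitution gives
$$W_n(\eta_n)=a\{1-\gamma\mu(r-2)/r\}\in[(1-\mu)a,\,a].\tag{4.12}$$
Either $\lambda^2=4\eta_n/(\mu A)$ or $\lambda=h(\bar b)/\bar b$. Hence $\lambda\to0$ and $h(b)\to0$. Also $a\le a(\bar b)\to0$, so $nh(b)^d\to\infty$.

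*Lower bound.* Let $\psi(x)=\varphi(\|x\|)$, with $\varphi$ as in (4.2), and let $\chi$ be the cutoff from the proof of Lemma 4.3. For fixed $0<\theta<1$, put
$$g_n(x)=\theta\{a\chi(x/b)-Lb^r\psi(x/b)\},\qquad m_n=2\theta LF_rb^r.$$
Since $a/(Lb^r)=F_{r-2}\lambda^2/2$, Lemma 4.2 gives
$$|g_n|_r\le\theta L\{1+O(\lambda^2)\},\qquad|g_n|_2\le\theta M\{1+O(\lambda^2)\}.$$
So Assumption A3 holds for large $n$. As $g_n\ge-m_n$, we may take $k_n=(g_n)_+$ in Lemma 4.1.

We have $\psi(x)\sim F_{r-2}\|x\|^2/2$ at $0$, and $\psi(x)\ge\|x\|^2/C$ for $\|x\|\le2$. Consequently $k_n(h(b)u)/a$ is bounded, vanishes outside a fixed ball, and converges to $\theta(1-\|u\|^2)_+$. By (2.7), $n\int k_n^2\to\theta^2z^2\sigma^2$. Lemma 4.1 gives $\Delta_n(\eta_n)\ge\theta W_n(\eta_n)$ for large $n$. Let $\theta\uparrow1$.

*Upper bound.* Use (2.5) with $h_0=b$ and $h=\theta h(b)$. By (4.7),
$$N(\widehat q)\le\theta^2\eta_n\{1+\epsilon/A+C(s+\lambda)\}.$$
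This is at most $\eta_n$ if we take $\epsilon$ small, then $s$ small, and then $n$ large.

We have $(1-\gamma)M=(1-\gamma)LF_{r-2}b^{r-2}$. So, up to a factor arbitrarily close to one, the first term in (4.8) is at most
$$\mu a\{2\gamma/r+1-\gamma\}.$$
The second term is $o_P(a)$ by Lemma 4.6. By (4.11), the two tail probabilities of $S(e)$ are below $\alpha$ at a threshold whose ratio to
$$z\sigma\Big\{\frac{\int K^2}{nh(b)^d}\Big\}^{1/2}=(1-\mu)a$$
is arbitrarily close to one. The last two displays sum to (4.12). All bounds are uniform over the class, so a diagonal choice of $\theta\uparrow1$ and $\epsilon,s\downarrow0$ completes the proof. ∎

**Proof of Theorem 2.2.** The maximizer in (2.8) is the smaller of $\bar b$ and the unconstrained maximizer. So (2.7) and (4.12) give
$$W_n(\eta)\asymp\min\Big\{(z^2/n)^{\frac2{d+4}},\ \eta^{-\frac{d(r-2)}{4r+2d}}(z^2/n)^{\frac r{2r+d}}\Big\},\tag{4.13}$$
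with constants free of $n$, $\eta$ and $z$. Theorem 2.1 holds along every sequence $\eta_n\to0$. Hence there are $\eta_0>0$ and $n_0$ such that
$$1/2\le\Delta_n(\eta)/W_n(\eta)\le2\quad\text{for }0\le\eta\le\eta_0,\ n\ge n_0.\tag{4.14}$$

Fix $\eta>0$, and define $h$ by $nL^2h^{2r+d}=z^2\sigma^2$. For a pair $(g,m)$ admissible in the definition of $\Omega(\eta)$, apply Lemma 4.1 with $g_n=\theta Lh^rg(\cdot/h)$ and $m_n=\theta Lh^rm$. Here $-v_n(x)$ is the point of $[-m_n,0]$ nearest to $g_n(x)$, and $|g_n|_2\to0$. Letting $\theta\uparrow1$ and taking the supremum, we obtain
$$\liminf\Delta_n(\eta)/(Lh^r)\ge\Omega(\eta).$$
Since $\Delta_n$ is nonincreasing, (4.13) and (4.14) show that $\Omega(\eta)<\infty$. A small bump with $m=0$ shows that $\Omega(\eta)>0$. Being a finite supremum of affine functions, $\Omega$ is continuous on $(0,\infty)$.

For the upper bound, take $0<\eta'<\eta$ and $\epsilon<\eta-\eta'$. Let $K^*$ and $B^*$ come from Lemma 4.3(ii) at $\eta'$. In (2.4), replace $d\nu$ by $K^*du$ and $\|u\|^2/2$ by $1$. Let $T$ be the intercept of the resulting cell fit at bandwidth $h$, with the same convention for empty cells.

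Then (4.5) and (4.10) hold with evaluation at $0$ in place of $\ell$. Applied to $v\ge0$, (4.10) gives $N(T)\le\int K^*_-+Cs\le\eta$ for small $s$. Applied to $v=R(X)$, as in Lemma 4.5, it gives
$$|T-q(0)-p_e(0)|\le(B^*+Cs)Lh^r$$
when no cell is empty. The cell averages of $K^*$ converge to $K^*$ in $L^2$, so (4.11) holds with $V=\|K^*\|_2$. Since $z\sigma/\sqrt{nh^d}=Lh^r$,
$$\limsup\Delta_n(\eta)/(Lh^r)\le B^*+\|K^*\|_2\le\Omega(\eta')+\epsilon.$$
Letting $\eta'\uparrow\eta$ proves (2.10).

For $\eta\le\eta_0$, (2.11) follows from (4.13) and (4.14). For $\eta_0\le\eta\le1$, it follows from (2.10) and $\Delta_n(1)\le\Delta_n(\eta)\le\Delta_n(\eta_0)$. ∎

**Proof of Theorem 2.3.** Suppose (2.12) holds uniformly. For each $0<z<1$, with $\alpha=\Phi(-z)$, we then have $\sqrt{nh^d}\,\Delta_n(\eta_n)\le2z\sigma(\int K^2)^{1/2}$ for large $n$. By Theorem 2.1 and (4.13),
$$\limsup_{n\to\infty}\ \min\Big\{(nh^{d+4})^{\frac d{2d+8}},\ \big(nh^{2r+d}/\eta_n^{r-2}\big)^{\frac d{4r+2d}}\Big\}\le Cz^{\frac d{2r+d}},$$
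with $C$ free of $z$. Let $z\downarrow0$. The first entry of the minimum is bounded away from zero, so the second tends to zero.

Conversely, suppose $nh^{2r+d}=o(\eta_n^{r-2})$. Use (2.5) with $\epsilon=\gamma=1$ and $(h/h_0)^2=\eta_n/C_1$. By (4.7), $C_1$ can be chosen so that $N(\widehat q)\le\eta_n$ for all small $s$. The hypothesis says that $nh^{d+4}h_0^{2r-4}\to0$. Hence $h_0\to0$, and by Lemma 4.6 the right side of (4.8) is $o_P((nh^d)^{-1/2})$ for each fixed $s$. Letting $s\to0$ slowly in (4.11) gives (2.12), uniformly over the class. ∎
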